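# Prefix Sums without Garbage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Toffoli depth of prefix sums in circuits of NOT, CNOT and Toffoli gates that return every auxiliary bit to zero. For $n$ elements of a fixed finite semigroup, the optimum is $O(1)$, $\log(n)+O(1)$ or $2\log(n)+O(1)$, and an algebraic criterion decides which. For the AND operator it is exactly $\delta(n)=\lfloor\log(n)\rfloor+\lfloor\log(2n/3)\rfloor$. In the same model, out-of-place addition of $n$-bit integers has optimal Toffoli depth exactly $\delta(n+1)$. We also construct an in-place adder with $O(n)$ gates and Toffoli depth $2\log(n)+O(1)$. This is optimal up to the additive constant and improves on the previous $4\log(n)+O(1)$. The lower bounds allow any number of gates and auxiliary bits.

## I. Introduction

The prefix sums of elements $x_0,\ldots,x_{n-1}$ of a semigroup $(S,\circ)$ are
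$$y_i=x_0\circ x_1\circ\cdots\circ x_i,\qquad 0\le i\le n-1. \tag{1}$$
The carries of a binary addition have this form, so fast adders are usually built from prefix circuits. A quantum adder must also erase its intermediate results, since leftover "garbage" prevents interference.

We work with *reversible circuits*, meaning circuits of NOT, CNOT and Toffoli gates. Such a circuit is *clean* if its auxiliary wires start at zero and, on every valid input, end at zero. Its *Toffoli depth* is the largest number of Toffoli gates along a directed path. NOT and CNOT gates are not charged, so copying a bit is free.

If garbage is allowed, the circuits of Sklansky [1] and Ladner and Fischer [2] give adders of Toffoli depth $\log(n)+O(1)$. This is optimal, because a layer of Toffoli gates at most doubles the algebraic degree. Bennett's method [3] removes the garbage at twice the depth.

Draper, Kutin, Rains and Svore [4] adapted the Brent–Kung circuit [5] to obtain clean adders of Toffoli depth $2\log(n)+O(1)$ out of place and $4\log(n)+O(1)$ in place. Remaud [6] lowered the gate and qubit counts of the latter, with the same leading term in the depth. Nie, Tang, Sun and Zi [7] achieved depth $O(\log(n))$ and linear size without auxiliary bits. Wang, Deb, Mondal and Chattopadhyay [8] compared five prefix networks and found Toffoli depth $2\log(n)+O(1)$ for all of them. Their bound of $\log(n)+O(1)$ relies on Gidney's erasure by measurement [9].

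Recently, Sobczyk and Zouzias [10] derived prefix circuits of depth $1.893\log(n)+O(1)$ from a Kronecker decomposition. They proposed an adder with that Toffoli depth, uncomputation steps included. This raises a question: **how far below $2\log(n)$ can a clean prefix circuit go, and how does the answer depend on the operator?** To our knowledge, the best previous lower bound for clean adders is the degree bound of $\log(n)+O(1)$.

**Contributions.** We answer the question for every finite semigroup, up to an additive constant. For $n\ge2$ let
$$\delta(n):=\lfloor\log(n)\rfloor+\lfloor\log(2n/3)\rfloor. \tag{2}$$
The following statements concern clean reversible circuits.

- Prefix AND has optimal Toffoli depth exactly $\delta(n)$ (Theorems 1 and 2).
- Every finite semigroup falls into one of the three classes of Table I (Theorem 3).
- Out-of-place addition has optimal Toffoli depth exactly $\delta(n+1)$ (Theorem 4). No adder in this model, in place or out of place, has a leading constant below $2$.
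- In-place addition attains the leading constant $2$ with $O(n)$ gates and auxiliary bits (Theorem 5).

*Table I. Optimal Toffoli depth of clean prefix circuits. The first applicable row holds.*

| The semigroup contains | Toffoli depth | Examples |
|---|---|---|
| idempotents $e\ne f$ with $ef=fe=f$ | $2\log(n)+O(1)$ | AND, maximum, carries |
| a nontrivial subgroup of odd order | $\log(n)+O(1)$ | addition mod $3$ |
| neither | $O(1)$ | XOR, addition mod $4$ |

Chandra, Fortune and Lipton [11] and Bilardi and Preparata [12] related the cost of prefix sums to semigroup structure in irreversible models. Here the gap between the first two rows is caused entirely by erasure.

Our lower bounds do not cover circuits with Hadamard gates, general rotations or measurements. The additive constant in Theorem 5 is not optimized, and we claim no improvement in the depth that also counts CNOT gates.

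**Notation.** Logarithms are in base two. We write $[i:j]=\{i,\ldots,j\}$, and $[\![Q]\!]\in\{0,1\}$ for the truth value of $Q$.

A *round* is a set of Toffoli gates with distinct targets, none of which is a control in that set. A round has Toffoli depth one: copy the shared controls with CNOT gates, apply the Toffoli gates, and remove the copies.

A *Boolean circuit* consists of constants and binary AND and XOR gates. Its size includes its inputs and outputs, and its *AND-depth* counts only AND gates. We use Bennett's method [3] in the following form.

> **(B)** If $f$ has a Boolean circuit of size $s$ and AND-depth $D$, then $(x,w)\mapsto(x,w\oplus f(x))$ has a clean circuit with $O(s)$ gates and wires, and Toffoli depth at most $2D$.

## II. Heads and tails

In this section we prove the main lower bound. The idea is to read the circuit from both ends. From the input side, the wires have low degree. From the output side, their monomials are close to initial segments of the variables. Initial segments are nested, so multiplying two such monomials raises the degree only slightly.

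Identify each function $\{0,1\}^n\to\mathbb F_2$ with its multilinear polynomial, and each monomial with its index set $E\subseteq[0:n-1]$. The product of two monomials is then their union. The *head* of $E$ is the longest segment $[0:h-1]$ contained in $E$, possibly empty. The rest of $E$ is its *tail*. Let $\tau(f)$ be the largest tail size among the monomials of $f$, with $\tau(0)=\deg(0)=0$.

Clearly $\tau(f)\le\deg(f)$ and $\tau(f\oplus g)\le\max\{\tau(f),\tau(g)\}$. We also have
$$\tau(fg)\le\tau(f)+\tau(g), \tag{3}$$
$$\deg(fg)\le\max\{\deg(f),\deg(g)\}+\max\{\tau(f),\tau(g)\}. \tag{4}$$
For (3), the head of $E\cup F$ contains both heads, so its tail lies in the union of the two tails. For (4), one of the two heads contains the other. If the head of $E$ is the larger one, then $E\cup F=E\cup\mathrm{tail}(F)$.

**Theorem 1.** *Let $n\ge2$ and $y_i=x_0x_1\cdots x_i$. Suppose a reversible circuit is run on inputs indexed by $x\in\{0,1\}^n$, such that*

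1. *every input wire is an affine function of $x$;*
2. *every output wire is an affine function of $(x,y)$;*
3. *some output wire has degree $n$ in $x$.*

*Then its Toffoli depth is at least $\delta(n)$.*

*Proof.* Let $T$ be the Toffoli depth. The *level* of a gate is the largest number of Toffoli gates on a path ending with that gate. Sort the gates by level, with the Toffoli gates first within each level and the order otherwise unchanged. This respects all dependencies, and Toffoli gates of equal level act on disjoint wires. The circuit therefore consists of layers $L_1,\ldots,L_T$ of disjoint Toffoli gates, with invertible affine maps before, between and after them. Each $L_t$ is quadratic and is its own inverse.

Regard every wire, at every time, as a function of $x$. Just before $L_t$, all wires have degree at most $2^{t-1}$.

At the output all wires have $\tau\le1$, because $\tau(x_i)\le1$ and $\tau(y_i)=0$. Running the circuit backwards and using (3), all wires just after $L_t$ have $\tau\le2^{T-t}$.

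A control $f$ of $L_t$ has the same value before and after $L_t$. Both bounds apply to it, so
$$\tau(f)\le\min\{2^{t-1},2^{T-t}\}.$$
By (4), the layer $L_t$ raises the maximum degree of the wires by at most this amount. Affine maps do not raise it. Hence
$$n\le1+\sum_{t=1}^T\min\{2^{t-1},2^{T-t}\}=2^{\lfloor T/2\rfloor}+2^{\lceil T/2\rceil}-1. \tag{5}$$

For $T=0,1,2,\ldots$, the numbers $2^{\lfloor T/2\rfloor}+2^{\lceil T/2\rceil}$ are $2,3,4,6,8,12,\ldots$. By (5), $T$ is at least the number of terms of this sequence that do not exceed $n$. There are $\lfloor\log(n)\rfloor$ such terms of the form $2^j$, and $\lfloor\log(2n/3)\rfloor$ of the form $3\cdot2^j$. ∎

## III. Constructing clean prefix circuits

We first show that Theorem 1 is tight for every $n$. The circuit is the carry network of [4, Section 3], rescheduled so that gates with a common control share a round.

**Theorem 2.** *Let $n\ge2$, $z_1=g_1$, and $z_j=g_j\oplus p_jz_{j-1}$ for $2\le j\le n$. The map $(p,g)\mapsto(p,z)$ on bits has a clean circuit with $O(n)$ gates and Toffoli depth $\delta(n)$. The optimal Toffoli depth of a clean circuit for prefix AND, $(x,0)\mapsto(x,y)$, is exactly $\delta(n)$.*

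*Proof.* Put $k=\lfloor\log(n)\rfloor$ and $k'=\lfloor\log(2n/3)\rfloor\ge k-1$. Let $w_j$ be the wire that initially holds $g_j$. For multiples $j$ of $2^t$ with $2^{t+1}\le j\le n$, let $\pi_{t,j}$ be the product of the $p_i$ over $i\in[j-2^t+1:j]$. These products exist only for $t\le k-1$. They satisfy $\pi_{0,j}=p_j$ and
$$\pi_{t,j}=\pi_{t-1,j}\,\pi_{t-1,j-2^{t-1}}.$$
Let $\Gamma(t,j)$ be the gate $w_j\gets w_j\oplus\pi_{t-1,j}w_{j-2^{t-1}}$. The circuit has two parts.

1. For $t=1,\ldots,k$, apply $\Gamma(t,j)$ for all multiples $j$ of $2^t$, and compute all $\pi_{t,j}$ on fresh wires.
2. For $t=k',\ldots,1$, apply $\Gamma(t,j)$ for all odd multiples $j\ge3\cdot2^{t-1}$ of $2^{t-1}$, and erase all $\pi_{t,j}$.

Each iteration is a round, and there are $O(n)$ gates in total. All computed products are erased because $k'\ge k-1$.

Say that $w_j$ *covers* $[i:j]$ if it holds $\bigoplus_{l=i}^j g_lp_{l+1}\cdots p_j$. After the first part, $w_j$ covers $[j-2^r+1:j]$, where $2^r$ is the largest power of two dividing $j$. In particular, $w_j=z_j$ when $j$ is a power of two. Since $3\cdot2^{k'}>n$, this includes all multiples of $2^{k'}$. Iteration $t$ of the second part extends the equality from the multiples of $2^t$ to those of $2^{t-1}$. Thus the output is $z$.

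For prefix AND, take $g=(x_0,0,\ldots,0)$ and $p_j=x_{j-1}$. The lower bound is Theorem 1. ∎

**General operators.** We need the Ladner–Fischer network [2] in an in-place form. A *stage* is a set of steps $H_j\gets H_i\circ H_j$ with $i<j$, whose targets $j$ are distinct and are not sources in that stage. For $n=2^k$ define two networks, both empty when $n=1$.

- $N_0(n)$ runs $N_1(n/2)$ on the left half and $N_0(n/2)$ on the right half. In stage $k$, it applies the last left position to every right position.
- $N_1(n)$ combines adjacent pairs and runs $N_0(n/2)$ on their second members. In stage $k+1$, it applies each second member to the first member of the next pair.

The last position of $N_1$ is not a target in its last stage, so the stages of $N_0$ are valid. By induction, $N_0(n)$ computes all prefix sums in $k$ stages, and the two networks have at most $4n$ and $3n$ steps, respectively. For other lengths, round up to a power of two and drop the surplus positions.

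**Theorem 3.** *Fix a finite semigroup $S$ and an injective encoding of its elements by $r$ bits. Let $T_S(n)$ be the least Toffoli depth of a clean circuit that maps $(x,0)$ to $(x,y)$, as in (1), for all $x\in S^n$.*

1. *If $S$ has idempotents $e\ne f$ with $ef=fe=f$, then $T_S(n)=2\log(n)+O(1)$.*
2. *Otherwise, if $S$ has a nontrivial subgroup of odd order, then $T_S(n)=\log(n)+O(1)$.*
3. *Otherwise, $T_S(n)=O(1)$.*

*Each upper bound is attained with $O(n)$ gates and wires. The constants depend on $S$ and the encoding.*

*Proof.* **Case 1.** Restrict the inputs to $\{e,f\}$, and identify $e$ with $1$ and $f$ with $0$. The operator becomes AND, and Theorem 1 gives $T_S(n)\ge\delta(n)$.

For the upper bound, represent elements by indicator vectors of length $|S|$. A product then has AND-depth one, and changing the encoding has constant AND-depth. Apply (B) to $N_0$.

**Lower bound in Case 2.** Let $g$ be a group element of odd order $p>1$, and use the inputs $g^{x_i}$ with $x_i\in\{0,1\}$. The function $[\![\sum_i x_i\equiv j \pmod p]\!]$ is a product of $r$ output wires or their negations. Its degree is therefore at most $r2^{T_S(n)}$.

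The coefficient of $x_0\cdots x_{n-1}$ in this function is $\kappa_j=\sum_{l\equiv j}\binom nl\bmod2$. Let $\omega\ne1$ be a $p$-th root of unity in an extension of $\mathbb F_2$. Then
$$\sum_{j=0}^{p-1}\kappa_j\omega^j=(1+\omega)^n\ne0.$$
Some $\kappa_j$ is nonzero, and so $r2^{T_S(n)}\ge n$.

**Reduction to a group.** Assume that Case 1 fails, and let $K$ be the minimal ideal of $S$. For any idempotent $e$, the finite semigroup $eKe\subseteq K$ contains an idempotent $f$, and $ef=fe=f$. Hence $e=f\in K$.

In a product of $N=|S|+1$ elements, two prefixes have the same value, say $u=uv$. Then $u=uv^l$ for all $l\ge1$, and some $v^l$ is idempotent. So every such product lies in $K$.

By the Rees–Suschkewitsch theorem [13], $K$ is isomorphic to a semigroup of triples with multiplication
$$(\alpha,g,\beta)(\alpha',g',\beta')=(\alpha,\ g\,\rho_{\beta,\alpha'}\,g',\ \beta').$$
Here $g$, $g'$ and the constants $\rho_{\beta,\alpha'}$ lie in a group $G$ isomorphic to a subgroup of $S$.

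Split the input into blocks of length $N$, and let $(\alpha_k,g_k,\beta_k)$ be the product of the $k$-th complete block. Put $h_1=g_1$ and $h_k=\rho_{\beta_{k-1},\alpha_k}g_k$ for $k>1$. With $H_k=h_1\cdots h_k$, we get
$$y_{kN-1}=(\alpha_1,H_k,\beta_k).$$
Each $h_k$ depends on $O(1)$ inputs. Each $y_i$ depends on $O(1)$ inputs and at most one $H_k$. Each $H_k$ is determined by one output. By (B), computing $h$ from $x$, computing $y$ from $(x,H)$, and erasing $H$ using $y$ take $O(n)$ gates and constant Toffoli depth. It remains to pass from $h$ to $H$.

**Upper bound in Case 2.** We run $N_0$ in place on indicator vectors, writing $H_j$ for the current value of register $j$. For a step $H_j\gets H_iH_j$ of stage $t$, round $t$ computes on fresh wires the bits
$$R_{g,g'}=[\![H_i=g]\!]\,[\![H_j=g']\!],\qquad g,g'\in G.$$
CNOT gates then add $R_{g,g'}$ to coordinates $g'$ and $gg'$ of register $j$, which performs the step.

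Register $i$ is unchanged and $G$ is a group, so now $R_{g,g'}=[\![H_i=g]\!]\,[\![H_j=gg']\!]$. Round $t+1$ can therefore erase these bits while it computes those of the next stage. The total is $\log(n)+O(1)$ rounds and $O(n)$ gates.

**Case 3.** By Cauchy's theorem, $G$ is a $2$-group. We show by induction on $|G|$ that $h\mapsto H$ has a Boolean circuit of size $O(n)$ and constant AND-depth. The trivial group needs no gates.

Otherwise, take a central element $z$ of order two and fix coset representatives for $G/\langle z\rangle$. By induction, we can compute the representative $\bar H_k$ of each $H_k$. With $\bar H_0=1$, the equation $\bar H_{k-1}h_k=\bar H_kz^{\epsilon_k}$ determines the bit $\epsilon_k$ locally. Then $H_k=\bar H_kz^{\epsilon_1\oplus\cdots\oplus\epsilon_k}$, and the exponents need only XOR gates.

Thus $x\mapsto y$ has linear size and constant AND-depth, and (B) finishes the proof. ∎

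## IV. Quantum adders

For $n$-bit integers $a$ and $b$, an *out-of-place* adder maps $(a,b,0)$ to $(a,b,a+b)$. An *in-place* adder maps $(a,b,0)$ to $(a,a+b)$. In both cases the sum has $n+1$ bits. Table II compares our bounds with earlier ones.

*Table II. Clean reversible adders. All constructions listed use $O(n)$ gates and auxiliary bits.*

| Adder | Type | Toffoli depth |
|---|---|---|
| Draper et al. [4] | out of place | $\delta(n)+3$ |
| Draper et al. [4], Remaud [6] | in place | $4\log(n)+O(1)$ |
| Theorem 4 | out of place | $\delta(n+1)$ |
| Theorem 5 | in place | $2\log(n)+O(1)$ |
| Lower bound at any size, Theorem 4 | both | $\ge\delta(n+1)$ |

**Theorem 4.** *Let $n\ge1$. Every clean reversible $n$-bit adder, in place or out of place, has Toffoli depth at least $\delta(n+1)$. A clean out-of-place adder with $O(n)$ gates attains this bound.*

*Proof.* Take $a=x_0\in\{0,1\}$, and let $b$ have bits $b_i=x_{i+1}$. With $y_i=x_0\cdots x_i$, bit $i$ of the sum is $x_{i+1}\oplus y_i$ for $i<n$, and bit $n$ is $y_n$. Theorem 1 applies with $n+1$ variables.

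For the upper bound we use a known change of variables (see [7, Lemma 3]). Let $c_i$ be the carry into position $i$, put $a_n=b_n=0$, and set $z_i=a_i\oplus c_i$. Then
$$z_0=a_0,\qquad z_{i+1}=(a_i\oplus a_{i+1})\oplus(a_i\oplus b_i)z_i.$$
The coefficients are linear, so CNOT gates can load them. Theorem 2 then produces $z_0,\ldots,z_n$ in the output register. Finally, CNOT gates unload the bits $a_i\oplus b_i$ and form the sum bits $z_i\oplus b_i$. ∎

For addition modulo $2^n$ with $n\ge2$, setting $x_n=0$ in the same argument gives the lower bound $\delta(n)$.

**The constant $1.893$.** Theorem 3 of [10] states the depth bound $3\lceil\log_3(n)\rceil+2$. At $n=3^{24}$ this is $74$, whereas $\delta(n)=75$, and the gap tends to infinity with $n$. For large $n$, a reversible adder of that depth must therefore leave garbage. This does not affect the results of [10] on ordinary prefix circuits.

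**Adding in place.** The adders of [4, 6] run a clean carry circuit twice, once to create the carries and once to erase them. We instead compute a redundant description of the operands in $\log(n)$ layers. In constant depth, we exchange it for the same kind of description of the result. We then uncompute that description in $\log(n)$ layers.

Epperly, Kim and Lee [14] also add encoded integers in constant Toffoli depth, but they do not charge for conversion from or to binary. Here each conversion must fit in $\log(n)+O(1)$ layers.

**Theorem 5.** *There is a clean reversible in-place $n$-bit adder with $O(n)$ gates, $O(n)$ auxiliary bits, and Toffoli depth $2\log(n)+O(1)$.*

The proof uses two lemmas. The first handles short blocks of bits. As in constant-time hardware counters [15], the low-order bits serve as a clock that spreads a long carry over many increments.

**Lemma 6.** *Let $q=2^B$ with $B$ sufficiently large. There is an encoding $X$ of $\mathbb Z_q$ by $O(B)$ bits for which Boolean circuits of size $O(B)$ compute*

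1. *$X(v)$ from $v$, with AND-depth $O(\log(B))$;*
2. *each of $v$, $[\![v=0]\!]$, $[\![v=-1]\!]$, $X(v+1)$ and $X(-1-v)$ from $X(v)$, with constant AND-depth.*

*Proof.* Write $v=\lambda+\Lambda h$ with $0\le\lambda<\Lambda$ and $h\in\mathbb Z_{q/\Lambda}$, where the power of two $\Lambda$ is chosen below. Let $w(h)$ consist of $h$, the flags $[\![h=0]\!]$ and $[\![h=-1]\!]$, and $O(B)$ zeros.

A reversible circuit $R$ maps $w(h)$ to $w(h+1)$ as follows. It erases the flags using AND trees, adds $1$ with the clean in-place modular adder of [4, Section 5.1], and recomputes the flags. It has $O(B)$ gates and depth at most $C\log(B)$, counting all gates, where $C$ does not depend on $\Lambda$. Let $\Lambda$ be the least power of two with $\Lambda\ge C\log(B)$. Write $R=R_\Lambda\cdots R_1$, where each $R_j$ is a possibly empty layer of disjoint gates and hence an involution.

Let $e_\lambda\in\{0,1\}^\Lambda$ be the indicator vector of $\lambda$, and define
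$$E(v)=\big(e_\lambda,\ R_\lambda\cdots R_1w(h)\big).$$
To obtain $E(v+1)$, rotate $e_\lambda$ and apply $R_{\lambda+1}$. To obtain $E(v-1)$, rotate in the other direction and apply $R_\lambda$, where $R_0:=R_\Lambda$. Both rules remain correct when $\lambda$ wraps around, since $Rw(h)=w(h+1)$.

To apply the selected layer to a state $s$, compute $R_j(s)\oplus s$ for all $j$ in parallel. Multiply each by the appropriate bit of $e_\lambda$, and add the results to $s$. This takes $O(1)$ gates per gate of $R$ and has AND-depth two.

Next let
$$Y(v)=\big(w(h),\ E(v),\ E(v-\Lambda)\big).$$
On incrementing, the first entry changes only if $\lambda=\Lambda-1$, and its new value appears in $E(v+1)$. On decrementing, it changes only if $\lambda=0$, and its new value appears in $E(v-\Lambda)$. So $Y(v\pm1)$ is computed from $Y(v)$ in size $O(B)$ and constant AND-depth. The value $v$ and its two flags are read from $e_\lambda$ and $w(h)$ within the same bounds. The encoding $X(v)=(Y(v),Y(-1-v))$ now satisfies the second claim.

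For the first claim, compute $e_\lambda$, the bits $[\![j\le\lambda]\!]$, $w(h)$, and $w(h-1)=R^{-1}w(h)$. For $j=1,\ldots,\Lambda$ in turn, apply $R_j$ to copies of both words if $j\le\lambda$. This gives $Y(v)$ in size $O(B)$ and AND-depth $O(\log(B))$. Do the same for the bitwise complement $-1-v$. ∎

The second lemma handles propagation between blocks. Let $m$ be a power of two and $\xi\in\{0,1\}^m$. Write $\xi[i:j]=\xi_i\cdots\xi_j$, with empty products equal to $1$. An interval is *dyadic* if it has the form $[l2^t:(l+1)2^t-1]$. The *table* of $\xi$ lists $\xi[i:j]$ for all nonempty prefixes and suffixes $[i:j]$ of dyadic intervals. It has $O(m\log(m))$ entries.

**Lemma 7.** *A clean circuit with $O(m\log(m))$ gates extends $\xi$ to its table in $\log(m)$ rounds. Given the table, a dyadic interval $J$ and $w\in\{0,1\}^J$, the vectors*
$$\Big(\bigoplus_{k\in J,\ k\le j}w_k\,\xi[k+1:j]\Big)_{j\in J}\quad\text{and}\quad\Big(\bigoplus_{k\in J,\ k\ge i}\xi[i:k-1]\,w_k\Big)_{i\in J} \tag{6}$$
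*have Boolean circuits of size $O(|J|\log(2|J|))$ and AND-depth two.*

*Proof.* A prefix of a dyadic interval is either a prefix of its left half, or that half followed by a prefix of its right half. Suffixes are symmetric. So each level of the table follows from the previous one in a single round, and only table entries are left behind. This is Sklansky's circuit [1], run in both directions.

In the first vector of (6), the term $k=j$ is just $w_j$. Each pair $k<j$ lies in opposite halves of a unique dyadic interval $J'\subseteq J$. The product $\xi[k+1:j]$ then factors into a possibly empty suffix product of the left half and a prefix product of the right half. Thus $J'$ contributes a rank-one matrix whose factors are in the table. This is a weighted version of the Kronecker decomposition in [10, Theorem 1].

Applying that matrix takes $O(|J'|)$ gates and AND-depth two, and all $J'$ are handled in parallel. The second vector is the mirror image. ∎

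*Proof of Theorem 5.* It suffices to add modulo $2^n$ when $n$ is a large power of two. For the general case, give both operands a leading zero and pad them with low-order zeros.

Choose a power of two $B$ with $\log^2(n)\le B<2\log^2(n)$, and put $m=n/B$ and $q=2^B$. From now on $a_i$ and $b_i$ denote digits in base $q$, and $c_i$ is the carry into digit $i$, with $c_0=0$.

Let $b^*$ be the bitwise complement of $(a+b)\bmod2^n$. Then
$$a_i+b_i+b_i^*+c_i=q-1+qc_{i+1}. \tag{7}$$
This relation is symmetric in $b$ and $b^*$. Hence $(a,b^*)$ has the same carries as $(a,b)$, and $b^{**}=b$, as observed in [4]. A star on any other quantity denotes its value for $(a,b^*)$.

For $\epsilon\in\{0,1\}$ define
$$u_i=(a_i+b_i)\bmod q,\qquad G_i=[\![a_i+b_i\ge q]\!],\qquad P_i=[\![a_i+b_i=q-1]\!],$$
$$A_i^\epsilon=[\![a_i=\epsilon(q-1)]\!],\qquad Z_i^\epsilon=[\![b_i=\epsilon(q-1)]\!].$$
The description $F(a,b)$ consists of

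- the operands $a$ and $b$;
- the values $G_i$, $X(b_i)$ and $X(u_i)$ for every $i$;
- the tables of $P$, $A^0$, $A^1$, $Z^0$ and $Z^1$.

It has $O(n)$ bits.

**Step 1: a clean circuit $U$ with $O(n)$ gates maps $(a,b,0)$ to $F(a,b)$ in Toffoli depth at most $\log(n)$.**

Each of $P_i$, $A_i^\epsilon$ and $Z_i^\epsilon$ is an AND of $B$ affine functions of the input bits. Compute them with binary trees in $\log(B)$ rounds, and copy the roots. Then run three tasks in parallel, on separate copies of any shared inputs.

1. Extend the copied roots to tables, in $\log(m)$ rounds.
2. Uncompute the trees, in $\log(B)$ rounds.
3. Compute all $G_i$, $X(b_i)$ and $X(u_i)$ cleanly. By Theorem 4, Lemma 6 and (B), this takes Toffoli depth $O(\log(B))$.

For large $n$ the first task is the longest, so the depth is at most $\log(B)+\log(m)=\log(n)$. The number of gates is $O(mB+m\log(m))=O(n)$.

**Step 2: a Boolean circuit $\Phi$ of size $O(n)$ and constant AND-depth maps $F(a,b)$ to $F(a,b^*)$.**

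*Carries and digits.* Lemma 7 gives all carries, since
$$c_{j+1}=\bigoplus_{k\le j}G_kP[k+1:j].$$
By (7),
$$b_i^*\equiv-1-(u_i+c_i),\qquad u_i^*\equiv-1-(b_i+c_i)\pmod q. \tag{8}$$
We apply Lemma 6 for both values of $c_i$ and select the correct result. This yields $X(b_i^*)$ and $X(u_i^*)$. From these we read $b_i^*$, $Z_i^{*\epsilon}$ and $P_i^*=[\![u_i^*=q-1]\!]$. Also $G_i^*=c_{i+1}\oplus P_i^*c_i$. The tables of $A^0$ and $A^1$ do not change.

*The table of $P^*$.* By (8), $P_k^*=Z_k^{c_k}$. Moreover, $P_k^*=1$ implies $c_{k+1}=c_k$. Induction along the interval gives
$$P^*[i:j]=Z^{c_i}[i:j].$$
So each new entry is a selection between two old ones.

*The table of $Z^{*\epsilon}$.* Put
$$W_k=A_k^{1-\epsilon}Z_k^{1-\epsilon},\qquad\sigma_k=[\![c_k\ne\epsilon]\!]\,[\![c_{k+1}=\epsilon]\!]\,Z_k^{*\epsilon}.$$
The table of $W$ is the entrywise product of two stored tables. We claim that
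$$Z^{*\epsilon}[i:j]=\begin{cases}P[i:j],&c_i=\epsilon,\\[2pt] W[i:j]\oplus\displaystyle\bigoplus_{k=i}^jW[i:k-1]\,\sigma_k\,P[k+1:j],&c_i\ne\epsilon.\end{cases} \tag{9}$$

Take $\epsilon=1$. By (7), $Z_k^{*1}=1$ exactly when $a_k+b_k+c_k=qc_{k+1}$. There are two cases.

- If $c_k=1$, this holds exactly when $P_k=1$, and then the carry stays $1$.
- If $c_k=0$, it holds in two mutually exclusive ways. Either $W_k=1$ and the carry stays $0$, or $\sigma_k=1$ and the carry becomes $1$.

The first case gives the first line of (9). When $c_i=0$, the carry either stays $0$ throughout the interval or switches at a unique digit $k$. These disjoint events are the terms of the second line.

For $\epsilon=0$, replace every digit $v$ by $q-1-v$ and every carry $c$ by $1-c$. This preserves (7) and $P$, so the same argument proves (9).

We evaluate (9) separately for each dyadic interval $J$. For the prefixes of $J$, the index $i$ is fixed. We form $w_k=W[i:k-1]\sigma_k$ and use the first vector of (6) with $\xi=P$. For the suffixes, $j$ is fixed. We form $w_k=\sigma_kP[k+1:j]$ and use the second vector with $\xi=W$. In both cases, the interval products in $w_k$ are table entries or empty.

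All intervals are treated in parallel, so the AND-depth is constant. The total size is
$$O(mB)+\sum_JO\big(|J|\log(2|J|)\big)=O\big(n+m\log^2(m)\big)=O(n).$$

**Step 3: the adder.** Apply $U$. Using (B), add $\Phi$ of the resulting register to a fresh register. Then add $\Phi$ of the second register to the first. Since $b^{**}=b$, the effect is
$$\big(F(a,b),0\big)\mapsto\big(F(a,b),F(a,b^*)\big)\mapsto\big(0,F(a,b^*)\big).$$
Swap the registers with CNOT gates and apply $U^{-1}$, which gives $(a,b^*,0)$. Complementing $b^*$ gives the sum.

Every auxiliary wire is now zero. The circuit has $O(n)$ gates and wires, and Toffoli depth at most $\log(n)+O(1)+\log(n)$. ∎

## V. Conclusion

For reversible prefix circuits over a finite semigroup, erasure doubles the leading term of the Toffoli depth exactly when the semigroup contains a copy of AND. Addition is subject to the same obstruction. The clean Brent–Kung adder, suitably scheduled, is therefore optimal for every input length, and overwriting an operand costs only a constant number of further layers.

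Two questions remain. One is the exact Toffoli depth of clean in-place addition. The other is how many garbage bits are needed to bring the leading constant below $2$.
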